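\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage{esint}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\YY{\mathbb{Y}}

\title{A Duality Proof of the Configuration-Dependent Lower Bound for Shallow ReLU$^k$ Networks on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mao and Xu proved that $n$ ReLU$^k$ neurons with antipodal separation $\underline h$ cannot approximate a fixed function $f\in\mathcal H^r(\SS^d)$, $r>\frac{d+2k+1}{2}$, with $\mathcal L^2$ error below a constant multiple of $n^{-1/2}\underline h^{k+1/2}\|f\|_{\mathcal L^2(\SS^d)}$. We give a short, self-contained proof. From bumps with disjoint supports, we construct one function that is orthogonal to all $n$ neurons but correlates with $f$, and we apply the Cauchy--Schwarz inequality. No dyadic decomposition, localized polynomial kernel, or matrix estimate is needed. The argument works for all $d\geq1$ and also covers the endpoint $r=\frac{d+2k+1}{2}$.
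\end{abstract}

\section{Introduction}

Once the inner parameters of a shallow neural network are fixed, its outputs form a linear space, and one may ask how far the smoothness of a target can improve the rate of approximation. For the activation $\sigma_k(t)=(\max\{t,0\})^k$ and parameters $\theta_1^*,\dots,\theta_n^*$ on the unit sphere $\SS^d\subset\RR^{d+1}$, this space is
\begin{equation}
    L_n^k:=\mathrm{span}\big\{\sigma_k(\theta_j^*\cdot\circ):~1\leq j\leq n\big\}\subset\mathcal L^2(\SS^d).
\end{equation}
Here $d,k\in\NN=\{1,2,\dots\}$ and $n\geq2$. With $\rho$ the geodesic distance, the relevant quantities are the fill distance, the antipodal separation distance, and the critical regularity:
\[
h:=\max_{\eta\in\SS^d}\min_{j}\rho(\eta,\theta_j^*),\qquad
\underline h:=\min_{i\neq j}\min\big\{\rho(\theta_i^*,\theta_j^*),\rho(\theta_i^*,-\theta_j^*)\big\},\qquad
s:=\frac{d+2k+1}{2}.
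\]
Note that $\underline h\leq\pi/2$. A family of parameter sets is antipodally quasi-uniform if $h/\underline h$ is bounded.

Liu, Mao, and Xu \cite{liu2025integral} showed that $L_n^k$ approximates every $f\in\mathcal H^r(\SS^d)$ with $f(-\eta)=(-1)^{k+1}f(\eta)$ to order $h^r$, as long as $r\leq s$. Mao and Xu \cite[Theorem 3.1]{mao2025configuration} then proved that, for a fixed $f\in\mathcal H^r(\SS^d)$ with $r>s$, one has asymptotically
\begin{equation}\label{eqn_mao_xu}
    \inf_{f_n\in L_n^k}\|f-f_n\|_{\mathcal L^2(\SS^d)}\gtrsim n^{-\frac12}\underline h^{k+\frac12}\|f\|_{\mathcal L^2(\SS^d)}.
\end{equation}
For antipodally quasi-uniform families, the two results identify $n^{-s/d}$ as the saturation order.

The proof in \cite{mao2025configuration} bounds the high-frequency part of every network from below. It splits the Gram matrix of the neurons into dyadic blocks and shows that the high blocks are diagonally dominant. This takes the localization theorem for Jacobi kernels of Petrushev and Xu \cite{petrushev2005localized}, bounds for high derivatives of a function interpolating the squared Legendre coefficients of $\sigma_k$, and a count of the parameters in annuli. The same method gives the Bernstein inequality of \cite{liu2026optimal}, and its estimates are used in the inverse theorems of \cite{liu2026parameter}. The recent Euclidean counterpart of \eqref{eqn_mao_xu} in \cite{liu2026geometry} likewise rests on off-diagonal decay of dyadic blocks. We know of no earlier proof of \eqref{eqn_mao_xu} that avoids such estimates.

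In this paper, we prove \eqref{eqn_mao_xu} by exhibiting a single element of $(L_n^k)^\perp$. Define the ReLU$^k$ transform
\begin{equation}\label{eqn_def_T}
    Tg(\theta):=\fint_{\SS^d}\sigma_k(\theta\cdot\eta)g(\eta)\,d\eta,\qquad\theta\in\SS^d,
\end{equation}
where $\fint$ denotes the mean. Then $g\perp L_n^k$ exactly when $Tg$ vanishes at all the parameters. We interpolate the values $Tf(\theta_j^*)$ by a sum $u$ of narrow bumps of mean zero and put $v=T^{-1}u$, so that $f-v\perp L_n^k$. Inverting $T$ costs $s$ derivatives, and this bounds the norm of $v$. Since the bumps have mean zero, $v$ is nearly orthogonal to the smooth function $f$. The bumps have disjoint supports, so there are no off-diagonal terms to estimate.

The ingredients are classical. Disjointly supported bumps are the standard tool for lower bounds in numerical integration; they go back to Bakhvalov and were used on spheres by Hesse and Sloan \cite{hesse2005optimal} and Hesse \cite{hesse2006lower}. Bourgain, Lindenstrauss, and Milman \cite{bourgain1989approximation} obtained lower bounds for zonotopes by inverting the cosine transform (essentially $T$ with $k=1$) in spherical harmonics. The eigenvalues of $T$ are computed in \cite[Appendix D.2]{bach2017breaking}, and the role of antipodal separation in this problem is taken from \cite{mao2025configuration}. Our contribution is the test function $f-v$ and the resulting proof.

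Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, and $\simeq$ depend only on $d$ and $k$. We write $\langle f,g\rangle=\fint_{\SS^d}fg\,d\eta$ and $\|f\|=\|f\|_{\mathcal L^2(\SS^d)}=\langle f,f\rangle^{1/2}$, and $\|b\|_2$ is the Euclidean norm of $b\in\RR^n$.

\section{Interpolation in parameter space}

This section contains the two lemmas needed for the proof. The first bounds the eigenvalues of $T$ from below, and the second constructs the interpolant $u$.

\subsection{Spherical harmonics and the \texorpdfstring{ReLU$^k$}{ReLU-k} transform}

We use the following textbook facts; see \cite[Chapter 1]{dai2013approximation}. The space $\mathcal L^2(\SS^d)$ is the orthogonal sum of the spaces $\YY_m$ of spherical harmonics of degree $m\geq0$. Each $Y\in\YY_m$ satisfies
\[
Y(-\eta)=(-1)^mY(\eta),\qquad\Delta Y=-m(m+d-1)Y,
\]
where $\Delta$ is the Laplace--Beltrami operator. With $\Pi_m$ the orthogonal projection onto $\YY_m$, the Sobolev space $\mathcal H^r(\SS^d)$ is defined by the norm
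\[
\|f\|_{\mathcal H^r(\SS^d)}^2=\sum_{m=0}^\infty(1+m^{2r})\|\Pi_mf\|^2.
\]
By the Funk--Hecke formula, $T$ acts on $\YY_m$ as multiplication by a number $\widehat{\sigma_k}(m)$. Since its kernel is continuous and bounded by $1$, the operator $T$ maps $\mathcal L^2(\SS^d)$ to continuous functions, and
\begin{equation}\label{eqn_T_bounded}
    |Tg(\theta)|\leq\|g\|,\qquad\theta\in\SS^d.
\end{equation}

We invert $T$ only on the degrees in
\[
\Lambda:=\{m\geq1:~m-k\text{ is odd}\}.
\]
The required bound is known \cite{bach2017breaking}; we include a direct proof.

\begin{lemma}\label{lem_eigen}
For all $m\in\Lambda$, we have $|\widehat{\sigma_k}(m)|\gtrsim m^{-s}$.
\end{lemma}

\begin{proof}
Write $\eta_1+i\eta_2=Re^{i\alpha}$. Under the normalized surface measure, $\alpha$ is uniformly distributed and independent of $R$. Applying $T$ to the harmonic $\mathrm{Re}(\eta_1+i\eta_2)^m=R^m\cos m\alpha$ and evaluating at $(1,0,\dots,0)$ gives
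\[
\widehat{\sigma_k}(m)=\frac{J_k}{2\pi}\fint_{\SS^d}R^{m+k}\,d\eta,\qquad J_k:=\int_{-\pi/2}^{\pi/2}\cos^k\alpha\,\cos m\alpha\,d\alpha.
\]
We have $R^{m+k}\gtrsim1$ on the set $\{R^2\geq1-\frac1{2m}\}$, which is a neighborhood of a great circle of width $\simeq m^{-1/2}$. Hence $\fint_{\SS^d} R^{m+k}\,d\eta\gtrsim m^{-\frac{d-1}{2}}$.

Next, $|J_0|=2/m$ for odd $m$ and $|J_1|=2/(m^2-1)$ for even $m$. Two integrations by parts give
\[
(k^2-m^2)J_k=k(k-1)J_{k-2},\qquad k\geq2.
\]
By induction, $|J_k|\gtrsim m^{-k-1}$ whenever $m-k$ is odd. It remains to note that $\frac{d-1}{2}+k+1=s$.
\end{proof}

\subsection{Bumps with disjoint supports}

For $0<\delta\leq\underline h$, consider the caps
\[
B_\theta:=\{\eta\in\SS^d:~|\eta-\theta|\leq\delta/4\}=\{\eta\in\SS^d:~1-\theta\cdot\eta\leq\delta^2/32\},
\]
each of measure $\simeq\delta^d$. The $2n$ points $\pm\theta_j^*$ have mutual Euclidean distances at least $\frac2\pi\underline h>\frac\delta2$, so the caps $B_{\pm\theta_j^*}$ are pairwise disjoint. In particular, taking $\delta=\underline h$,
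\begin{equation}\label{eqn_packing}
    n\underline h^d\lesssim1.
\end{equation}
The next lemma gives an interpolant whose spectrum is concentrated at degrees $m\simeq\delta^{-1}$.

\begin{lemma}\label{lem_bumps}
Let $0<\delta\leq\underline h$ and $b\in\RR^n$. There is $u\in\mathcal C^\infty(\SS^d)$ such that $u(\theta_j^*)=b_j$ for all $j$, $\Pi_mu=0$ for all $m\notin\Lambda$, and
\begin{equation}\label{eqn_u_spectrum}
    \sum_{m\in\Lambda}\big((\delta m)^{-4}+(\delta m)^{2s}\big)\|\Pi_mu\|^2\lesssim\delta^d\|b\|_2^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\chi\in\mathcal C^\infty(\RR)$ with $\chi'(0)=1/d$ and $\chi(x)=0$ for $x\geq1/32$. Define
\[
\phi_\theta(\eta):=\chi\Big(\frac{1-\theta\cdot\eta}{\delta^2}\Big),\qquad
w:=\sum_{j=1}^nb_j\big(\phi_{\theta_j^*}+(-1)^{k+1}\phi_{-\theta_j^*}\big),\qquad
u:=\delta^2\Delta w.
\]
The function $u$ has mean zero and satisfies $u(-\eta)=(-1)^{k+1}u(\eta)$. Thus $\Pi_mu=0$ for $m\notin\Lambda$.

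On functions of $t=\theta\cdot\eta$, the operator $\Delta$ acts as $(1-t^2)\partial_t^2-d\,t\,\partial_t$. In the variable $x=(1-t)/\delta^2$, this reads
\begin{equation}\label{eqn_scaled_laplacian}
    \delta^2\Delta=x(2-\delta^2x)\,\partial_x^2+d(1-\delta^2x)\,\partial_x.
\end{equation}
At $x=0$ we obtain $\delta^2\Delta\phi_\theta(\theta)=d\chi'(0)=1$. The coefficients in \eqref{eqn_scaled_laplacian} are polynomials in $x$ and $\delta$. So, for each integer $\ell\geq0$, the function $(\delta^2\Delta)^\ell\phi_\theta$, which is supported in $B_\theta$, is bounded uniformly in $\delta\leq\pi/2$. Since the caps $B_{\pm\theta_j^*}$ are disjoint, it follows that
\[
u(\theta_j^*)=b_j,\qquad\|(\delta^2\Delta)^\ell w\|^2\leq C(d,\ell)\,\delta^d\|b\|_2^2.
\]
Finally, $\|\Pi_mu\|\simeq(\delta m)^2\|\Pi_mw\|$. With $\ell=\lceil s/2\rceil+1$, Parseval's identity bounds the left side of \eqref{eqn_u_spectrum} by a constant times
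\[
\sum_{m\in\Lambda}\big(1+(\delta m)^{4\ell}\big)\|\Pi_mw\|^2\leq\|w\|^2+\|(\delta^2\Delta)^\ell w\|^2\lesssim\delta^d\|b\|_2^2.\qedhere
\]
\end{proof}

\section{Lower bound and saturation for linearized \texorpdfstring{ReLU$^k$}{ReLU-k} networks}

We can now prove \cite[Theorem 3.1]{mao2025configuration}. The statement below includes the endpoint $r=s$ and specifies how the constants depend on the target.

\begin{theorem}\label{thm_main}
Let $d,k\in\NN$, $r\geq\frac{d+2k+1}{2}$, and $f\in\mathcal H^r(\SS^d)$. There is $\delta_f\in(0,1]$, depending only on $f$, $d$, and $k$, such that every set $\{\theta_j^*\}_{j=1}^n\subset\SS^d$ with $\underline h>0$ satisfies
\begin{equation}\label{eqn_main}
    \inf_{f_n\in L_n^k}\|f-f_n\|\geq c(d,k)\,n^{-\frac12}\min\{\underline h,\delta_f\}^{k+\frac12}\|f\|,
\end{equation}
where $c(d,k)>0$. Consequently,
\begin{equation}\label{eqn_main_h}
    \inf_{f_n\in L_n^k}\|f-f_n\|\gtrsim n^{-\frac12}\underline h^{k+\frac12}\|f\|.
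\end{equation}
This holds for $n\geq n_0(f,d,k)$ with the constant $c(d,k)$, and for all $n$ with a constant depending only on $f$, $d$, and $k$. For antipodally quasi-uniform families,
\begin{equation}\label{eqn_main_n}
    \inf_{f_n\in L_n^k}\|f-f_n\|\gtrsim n^{-\frac{d+2k+1}{2d}}\|f\|
\end{equation}
holds in the same two senses, with constants that also depend on the bound for $h/\underline h$.
\end{theorem}

\begin{proof}
We may assume $\|f\|=1$. Let $0<\delta\leq\underline h$, and let $u$ be given by Lemma~\ref{lem_bumps} with $b_j=Tf(\theta_j^*)$. By \eqref{eqn_T_bounded}, $\|b\|_2^2\leq n$. Put
\[
v:=\sum_{m\in\Lambda}\widehat{\sigma_k}(m)^{-1}\Pi_mu.
\]
By Lemma~\ref{lem_eigen} and \eqref{eqn_u_spectrum}, the series converges in $\mathcal L^2(\SS^d)$, and
\begin{equation}\label{eqn_v_norm}
    \|v\|^2\lesssim\sum_{m\in\Lambda}m^{2s}\|\Pi_mu\|^2\lesssim\delta^{-2k-1}\|b\|_2^2\leq n\delta^{-2k-1}.
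\end{equation}
The continuous functions $Tv$ and $u$ have the same harmonic expansion, so they coincide. Hence $T(f-v)(\theta_j^*)=0$ for all $j$, that is,
\begin{equation}\label{eqn_orthogonal}
    f-v\perp L_n^k.
\end{equation}

Next we estimate $\langle f,v\rangle$. The weight in \eqref{eqn_u_spectrum} is at least $\min\{1,\delta m\}^{-4}$, and $\delta^d\|b\|_2^2\lesssim1$ by \eqref{eqn_packing}. Lemma~\ref{lem_eigen} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eqn_fv}
    |\langle f,v\rangle|\lesssim\sum_{m\in\Lambda}m^s\|\Pi_mf\|\,\|\Pi_mu\|
    \lesssim\Big(\sum_{m=1}^\infty\min\{1,\delta m\}^4\,m^{2s}\|\Pi_mf\|^2\Big)^{\frac12}.
\end{equation}
The right side does not involve the parameters. Since $f\in\mathcal H^s(\SS^d)$, it tends to $0$ with $\delta$ by dominated convergence. So there is $\delta_f\in(0,1]$, depending only on $f$, $d$, and $k$, such that $|\langle f,v\rangle|\leq\frac12$ whenever $\delta\leq\delta_f$.

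Take $\delta=\min\{\underline h,\delta_f\}$. For every $f_n\in L_n^k$, \eqref{eqn_orthogonal} and \eqref{eqn_v_norm} yield
\[
\frac12\leq\langle f,f-v\rangle=\langle f-f_n,f-v\rangle\leq(1+\|v\|)\|f-f_n\|\lesssim n^{\frac12}\delta^{-k-\frac12}\|f-f_n\|.
\]
This proves \eqref{eqn_main}.

By \eqref{eqn_packing}, $\min\{\underline h,\delta_f\}=\underline h$ once $n\geq C(d)\delta_f^{-d}$. For all $n$, we have $\min\{\underline h,\delta_f\}\geq\frac12\delta_f\underline h$. These give the two forms of \eqref{eqn_main_h}. Lastly, $n$ caps of geodesic radius $h$ cover $\SS^d$, so $h\gtrsim n^{-1/d}$, and \eqref{eqn_main_n} follows when $h/\underline h$ is bounded.
\end{proof}

\begin{remark}
Some dependence on $f$ is unavoidable in \eqref{eqn_main_h}, either in the constant or in the range of $n$: for fixed parameters, there are smooth functions arbitrarily close to $\sigma_k(\theta_1^*\cdot\circ)\in L_n^k$. For $r>s$ and $f\neq0$, one may take
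\[
\delta_f=c(d,k,r)\big(\|f\|/\|f\|_{\mathcal H^r(\SS^d)}\big)^{\frac1{r-s}}.
\]
If $r\leq s+2$, this follows from \eqref{eqn_fv} and $\min\{1,\delta m\}^4\leq(\delta m)^{2(r-s)}$. For larger $r$, choose an integer $p\geq\frac{r-s}{2}$ and use $u=(\delta^2\Delta)^pw$, with $\chi(x)=x^p/\prod_{i=1}^pi(2i+d-2)$ near $0$. By \eqref{eqn_scaled_laplacian}, $(\delta^2\Delta)^p\phi_\theta(\theta)=1$. The same proof, with $\ell=\lceil s/2\rceil+p$, then gives \eqref{eqn_u_spectrum} and \eqref{eqn_fv} with $4p$ in place of $4$.
\end{remark}

\begin{remark}
The construction also recovers the lower bound for the smallest eigenvalue of the Gram matrix \cite{mao2025configuration,liu2025condition}. Given $f_n=\sum_{j=1}^na_j\sigma_k(\theta_j^*\cdot\circ)$, define $v$ as above with $b=a$ and $\delta=\underline h$. The first two inequalities in \eqref{eqn_v_norm} give
\[
\|a\|_2^2=\sum_{j=1}^na_jTv(\theta_j^*)=\langle f_n,v\rangle\lesssim\underline h^{-k-\frac12}\|a\|_2\|f_n\|,
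\]
so that $\|f_n\|^2\gtrsim\underline h^{2k+1}\|a\|_2^2$.
\end{remark}

\section{Conclusion}

The lower bound of Mao and Xu follows by duality from two elementary facts. Inverting the ReLU$^k$ transform on functions of parity $(-1)^{k+1}$ costs $\frac{d+2k+1}{2}$ derivatives, and antipodal separation leaves room for disjoint bumps of that parity. The factor $n^{-1/2}\underline h^{k+1/2}$ is the reciprocal of the $\mathcal H^s$ norm of $n$ such bumps of unit height and width $\underline h$, up to a constant.

The proof uses only a lower bound on the size of the eigenvalues of $T$, and neither their signs nor their regularity in $m$. It does rely on the diagonalization of $T$ on the whole sphere. It would be interesting to find an equally direct test function for the bounded-domain theorem of \cite{liu2026geometry}.

\begin{thebibliography}{99}

\bibitem{bach2017breaking}
F.~Bach.
\newblock Breaking the curse of dimensionality with convex neural networks.
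\newblock {\em Journal of Machine Learning Research}, 18(1):629--681, 2017.

\bibitem{bourgain1989approximation}
J.~Bourgain, J.~Lindenstrauss, and V.~Milman.
\newblock Approximation of zonoids by zonotopes.
\newblock {\em Acta Mathematica}, 162:73--141, 1989.

\bibitem{dai2013approximation}
F.~Dai and Y.~Xu.
\newblock {\em Approximation Theory and Harmonic Analysis on Spheres and Balls}.
\newblock Springer, 2013.

\bibitem{hesse2006lower}
K.~Hesse.
\newblock A lower bound for the worst-case cubature error on spheres of arbitrary dimension.
\newblock {\em Numerische Mathematik}, 103:413--433, 2006.

\bibitem{hesse2005optimal}
K.~Hesse and I.~H. Sloan.
\newblock Optimal lower bounds for cubature error on the sphere $S^2$.
\newblock {\em Journal of Complexity}, 21:790--803, 2005.

\bibitem{liu2025condition}
X.~Liu, T.~Mao, and J.~Xu.
\newblock Condition numbers and eigenvalue spectra of shallow networks on spheres.
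\newblock arXiv:2511.02625, 2025.

\bibitem{liu2025integral}
X.~Liu, T.~Mao, and J.~Xu.
\newblock Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks.
\newblock arXiv:2505.00351, 2025.

\bibitem{liu2026optimal}
X.~Liu, T.~Mao, and J.~Xu.
\newblock Optimal neural network approximation via empirical least squares with deterministic samples.
\newblock arXiv:2608.06687, 2026.

\bibitem{liu2026parameter}
Y.~Liu, T.~Mao, J.~W. Siegel, and J.~Xu.
\newblock Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere.
\newblock arXiv:2611.00656, 2026.

\bibitem{liu2026geometry}
Y.~Liu, T.~Mao, and J.~Xu.
\newblock Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains.
\newblock arXiv:2611.13952, 2026.

\bibitem{mao2025configuration}
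T.~Mao and J.~Xu.
\newblock Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere.
\newblock arXiv:2510.04060, 2025.

\bibitem{petrushev2005localized}
P.~Petrushev and Y.~Xu.
\newblock Localized polynomial frames on the interval with Jacobi weights.
\newblock {\em Journal of Fourier Analysis and Applications}, 11:557--575, 2005.

\end{thebibliography}

\end{document}
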